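\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\LARGE \bf
A Direct Proof that Finite Regret Implies Convergence in Strictly Contractive Games
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We revisit the theorem of Abdelraouf, Piliouras, and Shamma that continuous-time learning dynamics with finite regret converge globally to the Nash equilibrium of a strictly contractive game. Their argument converts the regret bound into a storage function and then applies Lyapunov theory. We give a proof that needs neither step. Averaging one pointwise inequality over a short time window bounds the distance to equilibrium by the regret incurred in that window. Besides finite regret, the proof uses only that bounded payoffs produce uniformly continuous strategies, which holds for every learning model in their paper. A single computation also recovers their finite regret theorems for standard and higher-order dynamics. Finally, two examples show that the storage function of the original argument need not exist, and that the theorem does not extend to arbitrary state-space systems.
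\end{abstract}

\section{INTRODUCTION}

Regret measures how much a learner loses by not having committed to the best fixed strategy from the start \cite{cesa}. In continuous time this loss can stay bounded forever, as it does under \emph{Follow-The-Regularized-Leader} (FTRL) dynamics \cite{kwon,cycles}.

When the payoffs come from a game, one would like such a guarantee to say where play ends up. It does not always do so, since FTRL can cycle in zero-sum games \cite{cycles}. In strictly contractive games, convergence has been proved for many dynamics, usually through a Lyapunov function built for each one \cite{stable,hadikhanloo}.

Passivity treats such dynamics together, by separating the properties of the learner from those of the game \cite{fox,gao,gupta}. Cheung and Piliouras \cite{cheung} showed that passivity implies finite regret. Abdelraouf, Piliouras, and Shamma \cite{aps} applied this to projection dynamics and to strategic higher-order dynamics, and stated that finite regret in turn implies global convergence in strictly contractive games \cite[Theorem~6]{aps}. Their argument is brief, but it begins with a converse that is not proved there: that finite regret yields a differentiable storage function of the strategy which vanishes at the equilibrium. This converse already fails for FTRL.

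We work with the regret itself. The closest earlier proof that we know is that of Mertikopoulos and Staudigl for mirror descent \cite[Proposition~3.5]{ms}. They suppose that the trajectory has a limit point other than the equilibrium, bound its speed, and show that repeated visits to that point would make the Fenchel coupling negative. The idea of pairing a speed bound with a finite integral is present there and goes back to Barb\u{a}lat \cite{barbalat}; see also \cite{byrnes}. We take window averaging from Farkas and Wegner's proof of Barb\u{a}lat's lemma \cite{farkas}, and inequality \eqref{eq:pointwise} below is a compactness device familiar from the proof of Korovkin's theorem. None of these results is invoked. The resulting proof has no energy function, limit set, or argument by contradiction, and it is the same for all models.

The contributions are as follows:
\begin{itemize}
\item The finite regret theorems \cite[Theorems~2--4]{aps} are obtained together, without frequency-domain arguments (Section~\ref{sec:regret}).
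\item The convergence theorem \cite[Theorem~6]{aps} is proved by averaging a single inequality. This is our main result, and its proof does not depend on the preceding item (Section~\ref{sec:convergence}).
\item We show that the storage function step cannot be justified in general, and that the regularity we use cannot be dropped (Section~\ref{sec:fragility}).
\end{itemize}

\section{NOTATION}

We write $\R_+=[0,\infty)$, $\|\cdot\|$ for the Euclidean norm, and $\mathbf{1}_n$ for the all-ones vector. The probability simplex $\Delta_n\subset\R^n$, $n\ge2$, has vertices $e_1,\dots,e_n$ and diameter $\sqrt2$. Its tangent cone $T\Delta_n(x)$ at $x$ is the closed convex cone generated by $\Delta_n-x$. Euclidean projection onto a closed convex set $S$ is $\Pi_S$. The softmax map is $\sigma(z)_i=e^{z_i}/\sum_j e^{z_j}$.

\section{Background}

\subsection{Online Learning and Regret}

\subsubsection{Continuous-time learning dynamics}
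Given an initial state, a learning dynamic model responds to a continuous payoff $p:\R_+\to\R^n$ with a strategy $x:\R_+\to\Delta_n$. Solutions of differential equations are locally absolutely continuous and satisfy the equations almost everywhere. The evolutionary models of \cite{aps} are
\begin{equation}\label{eq:edm}
\dot x=\mathcal V(x,p),\qquad \mathcal V\text{ continuous on }\Delta_n\times\R^n.
\end{equation}
They include the replicator, BNN, Smith, logit, and target projection dynamics. FTRL dynamics with input $u$ is
\begin{equation}\label{eq:ftrl}
\dot z=u,\qquad x=C(z):=\argmax_{y\in\Delta_n}\{z^\top y-h(y)\},
\end{equation}
where $h$ is continuous and $\kappa$-strongly convex on $\Delta_n$. Direct projection (DP) dynamics is
\begin{equation}\label{eq:dp}
\dot x=\Pi_{T\Delta_n(x)}(u).
\end{equation}
In both cases the input is
\begin{equation}\label{eq:sho}
u=p-\gamma(x-\xi),\qquad \dot\xi=\lambda(x-\xi),
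\end{equation}
with $\lambda>0$. The choice $\gamma=0$ gives the standard models, and $\gamma>0$ gives the strategic higher-order models SHO-FTRL and SHO-DP.

We recall why $C$ is $(1/\kappa)$-Lipschitz. For $y=C(z)$ and $y'=C(z')$, strong convexity gives
\[
z^\top y-h(y)\ge z^\top y'-h(y')+\tfrac{\kappa}{2}\|y-y'\|^2 .
\]
Adding the same inequality with the roles exchanged yields $\kappa\|y-y'\|^2\le(z-z')^\top(y-y')$.

\subsubsection{Regret}
The regret against $\bar x\in\Delta_n$ up to time $T$ is
\[
R_T(\bar x)=\int_0^T p(t)^\top(\bar x-x(t))\,dt .
\]
A model has \emph{finite regret} if $\sup_{T,\bar x}R_T(\bar x)<\infty$ for each payoff trajectory and each admissible initial state. We allow the bound to depend on both. For replicator dynamics, the admissible initial states are the interior ones, since an unused action is never adopted.

\subsection{Passivity}
A model is \emph{passive from $p$ to $x-\bar x$} if some function $V\ge0$ of its full state, called a storage function, is locally absolutely continuous along trajectories and satisfies $\dot V\le p^\top(x-\bar x)$. Integration then gives $R_T(\bar x)\le V|_{t=0}$, as observed in \cite{cheung}.

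\subsection{Population Games}
As usual \cite{stable,sandholm}, a population game is a continuous map $F:\Delta_n\to\R^n$.

\begin{definition}[Nash Equilibrium]
A point $x^*\in\Delta_n$ is a Nash equilibrium if $F(x^*)^\top(x^*-y)\ge0$ for all $y\in\Delta_n$.
\end{definition}

\begin{definition}[Strictly Contractive Games \cite{stable}]
The game $F$ is strictly contractive if $(x-y)^\top(F(x)-F(y))<0$ for all distinct $x,y\in\Delta_n$.
\end{definition}

Such a game has exactly one Nash equilibrium \cite{sandholm}. Continuity of $F$ is implicit in \cite{aps}, which quotes this fact. A \emph{closed-loop trajectory} is a trajectory of the model with $p(t)=F(x(t))$ for all $t\ge0$. The model \emph{converges globally} to $x^*$ if $x(t)\to x^*$ along every closed-loop trajectory, from every admissible initial state.

\section{Passivity and No-regret}\label{sec:regret}

We first recover the examples of finite regret in \cite{aps}. The storage functions are those of \cite{cheung,aps}, up to the weight $\gamma/\lambda$. With this weight, direct differentiation replaces the transfer function argument.

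\begin{theorem}[\cite{cycles,cheung,aps}]\label{thm:regret}
FTRL, DP, SHO-FTRL, and SHO-DP dynamics are passive from $p$ to $x-\bar x$ for each $\bar x\in\Delta_n$, and have finite regret from every initial state.
\end{theorem}

\begin{proof}
For \eqref{eq:dp}, let $W=\frac12\|x-\bar x\|^2$. The residual $u-\dot x$ of a projection onto a convex cone has nonpositive inner product with every vector of the cone, in particular with $\bar x-x$. Hence
\begin{equation}\label{eq:base}
\dot W\le u^\top(x-\bar x).
\end{equation}
For \eqref{eq:ftrl}, let
\[
W=\max_{y\in\Delta_n}\{z^\top(y-\bar x)-h(y)+h(\bar x)\}\ge0 .
\]
Put $d=z(t)-z(s)$. Testing the maximum at each of the two times with the maximizer at the other gives
\[
d^\top(x(s)-\bar x)\le W(t)-W(s)\le d^\top(x(t)-\bar x).
\]
Since $x$ is continuous, \eqref{eq:base} again holds, with equality.

In both cases, set $V=W+\frac{\gamma}{2\lambda}\|\xi-\bar x\|^2$. By \eqref{eq:sho} and \eqref{eq:base},
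\begin{align*}
\dot V&\le u^\top(x-\bar x)+\gamma(x-\xi)^\top(\xi-\bar x)\\
&=p^\top(x-\bar x)-\gamma\|x-\xi\|^2 .
\end{align*}
Thus $V$ is a storage function, and $R_T(\bar x)\le V|_{t=0}$. This bound is continuous in $\bar x$, hence bounded on $\Delta_n$.
\end{proof}

\section{Convergence in Contractive Games}\label{sec:convergence}

Call a model \emph{regular} if $x$ is uniformly continuous on $\R_+$ whenever $p$ is bounded. This places no restriction on the models above.

\begin{proposition}\label{prop:regular}
Every model \eqref{eq:edm} is regular, and so are FTRL, DP, SHO-FTRL, and SHO-DP dynamics.
\end{proposition}

\begin{proof}
Let $p$ be bounded. In \eqref{eq:edm}, $\dot x$ is bounded because $\mathcal V$ is continuous. In \eqref{eq:sho}, $\xi$ stays in the convex hull of $\xi(0)$ and $\Delta_n$, so $u$ is bounded. Then $\|\dot x\|\le\|u\|/\kappa$ in \eqref{eq:ftrl} and $\|\dot x\|\le\|u\|$ in \eqref{eq:dp}. In each case $x$ is Lipschitz.
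\end{proof}

The two remaining models in \cite{aps}, exponential replicator dynamics and replicator dynamics with latency, appear there as failures of finite regret. They too are regular: they feed the solution of $\dot q=\lambda(p-q)$ to $\sigma$ or to the replicator equation, and $q$ and $\dot q$ are bounded when $p$ is.

\begin{theorem}[Finite Regret and Convergence]\label{thm:main}
Let $F$ be strictly contractive, with Nash equilibrium $x^*$. Every regular learning dynamic model with finite regret converges globally to $x^*$.
\end{theorem}

\begin{proof}
Let $g(y)=F(y)^\top(x^*-y)$. For $y\ne x^*$, strict contractiveness and the Nash property give
\[
g(y)>F(x^*)^\top(x^*-y)\ge0 .
\]
Along a closed-loop trajectory, the regret $R_t:=R_t(x^*)=\int_0^t g(x(s))\,ds$ is therefore nondecreasing. It is bounded, so it converges.

Fix $\varepsilon>0$. On the compact set $\{y\in\Delta_n:\|y-x^*\|\ge\varepsilon\}$, the continuous ratio $\|y-x^*\|/g(y)$ is bounded by some $K\ge0$. Hence
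\begin{equation}\label{eq:pointwise}
\|y-x^*\|\le\varepsilon+Kg(y)\qquad\forall y\in\Delta_n .
\end{equation}
Since $p=F(x)$ is bounded, regularity gives $\delta>0$ such that $\|x(t)-x(s)\|\le\varepsilon$ whenever $|t-s|\le\delta$. Put $y=x(s)$ in \eqref{eq:pointwise}, use the triangle inequality, and average over $s\in[t,t+\delta]$:
\begin{equation}\label{eq:window}
\boxed{\ \|x(t)-x^*\|\le2\varepsilon+\frac{K}{\delta}\,(R_{t+\delta}-R_t).\ }
\end{equation}
The last term tends to $0$ as $t\to\infty$, and $\varepsilon$ is arbitrary.
\end{proof}

In particular, the four models of Theorem~\ref{thm:regret} converge to $x^*$ from every initial state, whether $x^*$ is interior or on the boundary.

\begin{remark}\label{rem:trajectory}
The proof concerns one trajectory and one comparator. It shows that any uniformly continuous $x:\R_+\to\Delta_n$ tends to $x^*$ if its regret against $x^*$ under the payoff $F(x)$ is bounded above. The response of the model to other payoffs plays no role.
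\end{remark}

\begin{remark}
Inequality \eqref{eq:window} also gives the stability that a Lyapunov argument would provide. For \eqref{eq:edm} and for DP dynamics, $K$ and $\delta$ can be chosen independently of $x(0)$. Suppose that a continuous storage function $V(x)$ for $\bar x=x^*$ does exist, with $V(x^*)=0$. Then $0\le R_t\le V(x(0))$, so
\[
\sup_{t\ge0}\|x(t)-x^*\|\le2\varepsilon+\frac K\delta V(x(0)).
\]
The right side is at most $3\varepsilon$ when $x(0)$ is close to $x^*$.
\end{remark}

\section{Convergence Fragility}\label{sec:fragility}

Both examples in this section use the strictly contractive game $F(x)=-x$, whose equilibrium is $x^*=\mathbf 1_n/n$.

The proof of \cite[Theorem~6]{aps} relies on a function $V(x)$ with $\dot V\le F(x)^\top(x-x^*)$. The first example shows that finite regret does not provide one, even for a model to which Theorem~\ref{thm:main} applies.

\begin{example}
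Take standard FTRL with $n=2$ and $h(y)=\frac12\|y\|^2$. Then $C(z)=e_1$ whenever $z_1-z_2\ge1$. From $z(0)=(2,0)^\top$, the closed-loop trajectory satisfies
\[
z(t)=(2-t,0)^\top,\qquad x(t)=e_1\qquad(0\le t\le1).
\]
Every function of $x$ is constant on this interval, whereas the required inequality reads $\dot V\le-\frac12$.
\end{example}

One could instead let the storage function depend on the full state. The second example shows that even a smooth storage function of this kind does not ensure convergence.

\begin{example}\label{ex:spikes}
Let $b:\R\to[0,1]$ be smooth and integrable, with $b(k)=1$ for every positive integer $k$. A sum of bumps of width $2^{-k}$ centered at these integers will do. Consider
\begin{equation}\label{eq:spikes}
\begin{aligned}
\dot z&=p,\qquad \dot\theta=1+\|p\|^2,\\
x&=(1-b(\theta))\,\sigma(z)+b(\theta)\,e_1 .
\end{aligned}
\end{equation}
This is replicator dynamics interrupted by ever shorter visits to $e_1$. For $\bar x\in\Delta_n$, define
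\[
V(z,\theta)=\log\sum_{i=1}^n e^{z_i}-z^\top\bar x+\int_\theta^\infty b(s)\,ds\ge0 .
\]
Since $p^\top(\sigma(z)-e_1)\le\sqrt2\,\|p\|\le1+\|p\|^2$, we have
\[
\dot V=p^\top(\sigma(z)-\bar x)-b(\theta)(1+\|p\|^2)\le p^\top(x-\bar x).
\]
So \eqref{eq:spikes} is passive and has finite regret, with a bound independent of $p$. In closed loop its vector field is smooth and bounded, so solutions exist for all time. As $\dot\theta\ge1$, the state $\theta$ passes through every large integer. Hence $x(t)=e_1\ne x^*$ at arbitrarily late times, from every initial state.
\end{example}

Thus \cite[Theorem~6]{aps} would be false if ``learning dynamic model'' meant an arbitrary smooth state-space system. Moreover, a continuous function on $\R_+$ with a limit at infinity is uniformly continuous. By Remark~\ref{rem:trajectory}, a continuous closed-loop trajectory with finite regret therefore converges to $x^*$ \emph{if and only if} it is uniformly continuous. Our proof covers every such trajectory for which the conclusion is true.

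\section{CONCLUSIONS}

In a strictly contractive game, the regret against the equilibrium can only grow, so a learner with finite regret eventually incurs almost none in any window of fixed length. Inequality \eqref{eq:window} turns this observation into convergence. It proves the theorem of Abdelraouf, Piliouras, and Shamma for all of their model classes, with no passage from regret back to passivity. The examples show that this passage can fail and that uniform continuity cannot be omitted.

A natural next case is that of games which are contractive but not strictly so. There the function $g$ can vanish away from equilibrium, and one may ask whether the dissipation term $\gamma\|x-\xi\|^2$ of the higher-order models supports an equally short proof.

\end{document}
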